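\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=6.1in,textheight=9in,centering]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Sharp Imbalance Threshold for Feature Specialization\\ in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network can represent one feature in many ways, and the loss does not say which neurons will carry it. \citet{wang2026} proved that a function-preserving rescaling of $m$ identical ReLU students can make one chosen student learn a teacher neuron while all the others are pruned. That theorem needs an initial angle of at most $\pi/3$ and a weight imbalance that grows polynomially in $m$. We determine how much imbalance is necessary. For every initial angle $\phi\in(0,\pi)$, the threshold is $(1+o(1))\log m/(m\,\cI(\phi))$, where $\cI$ is an explicit integral. In particular, it tends to zero with the width. Above the threshold, the chosen student acquires the whole feature and the loss decays exponentially. Below it, the other students learn the feature, and the chosen coefficient stays below a power of $m$ whose exact exponent we compute. We also prove selection from independent random directions. Any fixed positive imbalance suffices once the width is large and the dimension is a large enough multiple of the width.
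\end{abstract}

\section{Introduction}
Training an overparameterized network settles two things: the function it computes, and the neurons that compute it. Pruning experiments suggest that the second can depend strongly on the initial weights \citep{frankle2019}. How large must an initial difference between neurons be to decide which of them survive?

Positive homogeneity gives a clean way to ask this question. The output weight $a$ and input vector $w$ of a ReLU neuron can be rescaled in opposite directions without changing its function. The rescaling does change the imbalance $a^2-\|w\|^2$, and with it the speed at which the neuron turns. \citet[Theorem 3.3]{wang2026} starts $m$ students from a common direction, gives one of them imbalance $+D$, and gives the rest imbalance $-D$. Under Gaussian inputs and a one-neuron teacher, the first student learns the teacher and every other coefficient tends to zero. We call this outcome \emph{selection}. The proof requires an initial angle $\phi\le\pi/3$ to the teacher and an imbalance $D\ge Am^{\nu/2}$ with $\nu>3/2$. It gives no necessary condition.

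Our main result locates the threshold for selection at every angle $0<\phi<\pi$. As the width grows, it is asymptotic to
\[
 D_c(m,\phi)=\frac{\log m}{m\,\cI(\phi)},
\]
with $\cI$ defined in \eqref{eq:I}. Selection holds for all $D\ge(1+\varepsilon)D_c$ and fails for all $D\le(1-\varepsilon)D_c$. In the original weights, the chosen student needs a ratio $a/\|w\|$ of order $\log m$, whereas the earlier condition asks for more than $m^{7/4}$. We also describe the limiting representation on both sides of the threshold.

The earlier proof compares the trajectory with a limiting flow at $D=\infty$. That comparison is unavailable at the threshold, where $D\to0$ and the redundant students rotate through an angle of order one. We therefore work with the exact dynamics. The chosen student grows exponentially while the others turn toward the teacher, and their rotation removes the error that feeds this growth. Selection occurs when the growth finishes first.

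Finally, selection does not depend on duplicate initialization. We prove global convergence and individual pruning from independent random directions, for any prescribed student and any fixed positive imbalance, when the width and dimension are large enough.

\section{Related work}
\paragraph{Imbalance and specialization.} Imbalances are conserved by gradient flow \citep{du2018}. \citet{kunin2024} derive the coefficient and direction equations used here, and \citet{leroy2026} study the effect of rescaling in general ReLU networks. The closest work is \citet{wang2026}, whose model we adopt. We reuse its kernel inequalities, its local Gram matrix, and the ideas of its projection and loss-barrier arguments, with proofs included. For nonduplicate students, that paper proves finite-time selection within distance $O(m^{-\nu})$ of the duplicate state, and convergence under additional conditions on the state reached.

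\paragraph{Teacher--student networks.} With fixed output weights, overparameterized students learn one ReLU neuron together, at rate $\Theta(t^{-3})$ \citep{xudu2023}. \citet{tian2019} study the decay of redundant output weights when some students start near the teachers. \citet{zhou2021} prove local convergence by pairing the gradient with a direction toward a minimizer, a device we use in Appendix~\ref{app:random}. For a linear teacher and small initialization, \citet{tsikouras2026} determine how the fitted function is shared among neurons.

\paragraph{Small neurons and separated time scales.} Small neurons align before they grow \citep{maennel2018}. In the alternating gradient flows of \citet{kunin2025}, a dormant neuron activates when its accumulated correlation with the residual reaches a threshold. The integral $\cI$ is an accumulated correlation of this kind, along a residual that is itself disappearing. Two-timescale training \citep{marion2023} fits output weights much faster than directions. In a limit of this type, \citet{boursier2026} show that one moving neuron learns a new feature next to $m$ frozen orthonormal teacher features when $d\gtrsim m^2$. Like theirs, our argument for random directions shows that the moving neuron stays nearly orthogonal to the others. Here, however, all weights train at the same learning rate, the other features are useless, and $d\gtrsim m$ suffices.

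\section{Theory}
We first recall the exact dynamics, then state the threshold for duplicate students, and finally turn to independent directions.

\paragraph{Notation.} Inputs are $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and $\sigma_w(x)=[w^\top x]_+$. Norms and inner products of functions are in Gaussian $L^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\log_+=\max\{\log,0\}$.

\subsection{Coefficient and direction dynamics}
Fix a unit vector $u$. The network, residual and loss are
\[
 f=\sum_{i=1}^m a_i\sigma_{w_i},\qquad R=f-\sigma_u,\qquad \cL=\tfrac12\|R\|^2 .
\]
Neuron $i$ has norm $r_i=\|w_i\|$, direction $s_i=w_i/r_i$, coefficient $q_i=a_ir_i$ and imbalance $\delta_i=a_i^2-r_i^2$. Put $\cT(s)=\E[R\,\1_{\{s^\top x>0\}}x]$ and $B(s)=s^\top\cT(s)=\langle R,\sigma_s\rangle$. Euclidean gradient flow is $\dot a_i=-r_iB(s_i)$, $\dot w_i=-a_i\cT(s_i)$. Hence
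\begin{equation}\label{eq:flow}
\begin{gathered}
 \dot r_i=-a_iB(s_i),\qquad \dot q_i=-\sqrt{\delta_i^2+4q_i^2}\,B(s_i),\qquad \dot\delta_i=0,\\
 \dot s_i=-\frac{a_i}{r_i}(I-s_is_i^\top)\cT(s_i).
\end{gathered}
\end{equation}
The vector field is locally Lipschitz where all $w_i\ne0$. Each theorem below includes the assertion that the solution stays in this set for all time.

Throughout, $k$ is a designated index, $D>0$, and
\begin{equation}\label{eq:init}
 q_i(0)=\frac1m\quad(1\le i\le m),\qquad \delta_k=+D,\qquad \delta_j=-D\quad(j\ne k).
\end{equation}
Given the initial directions, no neuron's initial function depends on $k$ or $D$. We say that \emph{unit $k$ is selected} if, as $t\to\infty$,
\[
 q_k(t)\to1,\qquad s_k(t)\to u,\qquad q_j(t)\to0\quad(j\ne k).
\]

\subsection{The selection threshold for duplicate neurons}
Let $s_i(0)=s_0$ for all $i$, and put $\phi=\angle(s_0,u)$. The first theorem holds at every width.

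\begin{theorem}\label{thm:all}
For every $\eta\in(0,\pi/4)$ there are $A,C,c>0$, depending only on $\eta$, with the following property. If $m\ge2$, $\phi\in[2\eta,\pi-2\eta]$ and
\[
 D\ge A\,\frac{\log m}{m},
\]
then unit $k$ is selected. Moreover, $\cL(t)\le\cL(0)e^{-cDt}$ for all $t\ge0$. With $t_{\rm cap}=C\log_+(1/D)$,
\[
 \cL(t)\le\cL(t_{\rm cap})e^{-c(1+D)(t-t_{\rm cap})}\qquad(t\ge t_{\rm cap}),
\]
and every $j\ne k$ satisfies
\[
 \int_0^\infty\|\dot s_j\|\dd t\le\frac{C\log(1+1/D)}{mD}.
\]
\end{theorem}
For $D\ge1$ we have $t_{\rm cap}=0$, and the total rotation is at most $C/(mD^2)$. Thus Theorem~\ref{thm:all} contains Theorem 3.3 of \citet{wang2026}. The two remaining angles must be excluded. At $\phi=0$ the initial state is stationary, and at $\phi=\pi$ no direction can turn.

To identify the threshold, we use the arc-cosine kernel \citep{cho2009} and its derivative,
\[
 g(\vartheta)=\frac{\sin|\vartheta|+(\pi-|\vartheta|)\cos\vartheta}{2\pi},\qquad
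 \omega(\vartheta)=-g'(\vartheta)=\frac{(\pi-|\vartheta|)\sin\vartheta}{2\pi}\qquad(|\vartheta|\le\pi).
\]
Define
\begin{equation}\label{eq:I}
 \Gamma(\psi)=\max_{0\le y\le\pi-\psi}\bigl\{g(y)-2g(\psi)g(\psi+y)\bigr\},\qquad
 \cI(\phi)=\int_0^\phi\frac{\Gamma(\psi)}{g(\psi)\,\omega(\psi)}\dd\psi .
\end{equation}
The function $\Gamma$ is continuous, and taking $y=0$ shows that it is positive on $(0,\pi)$. Since $g$ is Lipschitz and $g(0)=1/2$, we have $\Gamma(\psi)=O(\psi)$. Hence $\cI$ is finite and strictly increasing on $[0,\pi)$.

\begin{theorem}\label{thm:sharp}
Fix $\phi\in(0,\pi)$. Along a sequence of widths $m\to\infty$, let $D=D_m>0$ satisfy $mD_m/\log m\to\lambda\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $\lambda\cI(\phi)>1$, then unit $k$ is selected for all large $m$. The angle between $u$ and the common redundant direction converges as $t\to\infty$, and its limit $\psi_\infty$ satisfies
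\[
 \cI(\psi_\infty)=\cI(\phi)-1/\lambda+o(1).
\]
\item[(ii)] If $\lambda\cI(\phi)<1$, then for all large $m$ the loss tends to zero, $q_k(t)$ has a limit $q_\infty$, and
\[
 s_j(t)\to u,\qquad q_j(t)\to\frac{1-q_\infty}{m-1}\quad(j\ne k),\qquad
 \sup_{t\ge0}q_k(t)=m^{-1+\lambda\cI(\phi)+o(1)} .
\]
If in addition $\lambda>0$, then $s_k(t)\to u$ and $q_\infty=m^{-1+\lambda\cI(\phi)+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $\phi\in(0,\pi)$ and $\varepsilon\in(0,1)$, and put $D_c=\log m/(m\,\cI(\phi))$. For all sufficiently large $m$, unit $k$ is selected for every $D\ge(1+\varepsilon)D_c$ and for no $D\in(0,(1-\varepsilon)D_c]$.
\end{corollary}
The final share of the designated student therefore passes from $o(1)$ to exactly one within a window of relative width $o(1)$. Since $\cI$ is increasing, a worse initial alignment lowers the threshold.

\subsubsection{Why the threshold is logarithmic}
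The redundant students stay identical and act as one neuron with imbalance $-\Lambda$, where $\Lambda=(m-1)D$. Let $\psi$ be its angle to the teacher. When $\Lambda$ is large and $q_k$ is small, its coefficient stays near the best value $2g(\psi)$, and it turns slowly, with $\dot\psi\approx-2g(\psi)\omega(\psi)/\Lambda$. The designated direction follows the maximizer in \eqref{eq:I}, so $q_k$ grows at exponential rate about $2\Gamma(\psi)$. Dividing the two rates shows that $\log q_k$ can gain about $\Lambda\cI(\phi)$ before $\psi$ reaches zero. It needs to gain $\log m$.

Two further arguments turn this calculation into a theorem. First, a student that has grown must go on to take the whole feature. We prove a gradient lower bound on an invariant sector of the exact flow. At large angles the redundant coefficient can become negative, so we also have to exclude large coefficients that cancel. Second, a student that has not grown must be unable to catch up later. The shared solutions are degenerate, and we do not have exponential loss decay near them. We instead bound all subsequent growth using the decrease of the angle between the two student directions.

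\subsection{Independent initial directions}
We now drop the duplicate assumption, keeping \eqref{eq:init}. Let $G$ be the Gram matrix of the $m+1$ unit vectors $u,s_1(0),\dots,s_m(0)$.

\begin{theorem}\label{thm:random}
For every $D_\star>0$ there are $\varepsilon,C,c>0$, depending only on $D_\star$, with the following property. If $m\ge1/\varepsilon$ and $\|G-I\|\le\varepsilon$, then for every index $k$ and every $D\ge D_\star$, unit $k$ is selected and
\[
 \cL(t)+\|q_k(t)s_k(t)-u\|^2+\sum_{j\ne k}q_j(t)^2\le Ce^{-cDt}\qquad(t\ge0).
\]
If the initial directions are independent and uniform on the sphere and $d\ge Cm$, then $\|G-I\|\le\varepsilon$ with probability at least $1-2e^{-cd}$.
\end{theorem}
One random draw serves all indices at once. Even the student that starts farthest from the teacher can be made the only survivor.

\section{Conclusion}
For duplicate students, the imbalance needed to assign a feature to one neuron is asymptotic to $\log m/(m\,\cI(\phi))$ at every nondegenerate angle. Below this value the other students keep almost all of the feature. Selection also holds from independent directions in high dimension. These results concern population gradient flow with one teacher. We do not determine the behavior at $\lambda\cI(\phi)=1$, or the exact threshold for independent directions.

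\appendix
\section*{Appendices}
Appendix~\ref{app:reduced} reduces the duplicate flow to four variables and proves the estimates used on both sides of the threshold. Appendix~\ref{app:capture} proves Theorem~\ref{thm:all}. Appendix~\ref{app:sharp} proves Theorem~\ref{thm:sharp} and its corollary, and Appendix~\ref{app:random} proves Theorem~\ref{thm:random}. Positive constants $c,C$ may vary from line to line. Differential inequalities for absolute values hold almost everywhere.

\section{Reduced dynamics and basic estimates}\label{app:reduced}
\subsection{The exact four-variable system}
For unit vectors $s,s'$ at angle $\gamma$, the Gaussian formulas of \citet{cho2009} and \citet{tian2017} are
\begin{equation}\label{eq:gauss}
 \langle\sigma_s,\sigma_{s'}\rangle=g(\gamma),\qquad
 \E[\sigma_{s'}(x)\1_{\{s^\top x>0\}}x]=\frac{(\pi-\gamma)s'+\sin\gamma\,s}{2\pi}.
\end{equation}
Extended periodically, $g$ is $C^2$ with Lipschitz second derivative, and $g-\omega'=|\sin|/\pi$. We have $0\le g\le1/2$ and $|\omega(\vartheta)|\le\min\{1,|\vartheta|\}/2$. The function $g$ is strictly decreasing on $[0,\pi]$, and $\omega$ is strictly decreasing on $[\pi/2,\pi]$.

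Assume duplicate initialization. By \eqref{eq:gauss} and uniqueness, the $M=m-1$ redundant units stay identical, and all directions stay in the plane of $u$ and $s_0$. Write $a,r,q$ for the variables of unit $k$, so that $a>r>0$. Let $P=\sum_{j\ne k}q_j$. Let $\theta$ and $\psi$ be the signed angles from $u$ of the designated and redundant directions, and put $\alpha=\psi-\theta$. The state $(q,P,\theta,\psi)$ starts at $(1/m,\,1-1/m,\,\phi,\,\phi)$, and
\[
 \cL=\tfrac14(q^2+P^2+1)+qPg(\alpha)-qg(\theta)-Pg(\psi).
\]
The radial and tangential components of $\cT$ at the two directions are
\begin{align*}
 B_+&=q/2+Pg(\alpha)-g(\theta), & S_+&=P\omega(\alpha)+\omega(\theta),\\
 B_-&=P/2+qg(\alpha)-g(\psi), & S_-&=\omega(\psi)-q\omega(\alpha).
\end{align*}
Set $\Lambda=MD$, $\mu=\sqrt{\Lambda^2+4P^2}$ and $\chi=2P/(\mu+\Lambda)$, so that $|\chi|<1$ and $|\chi|\le|P|/\Lambda$. Then \eqref{eq:flow} becomes
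\begin{equation}\label{eq:reduced}
 \dot a=-rB_+,\quad \dot r=-aB_+,\quad \dot\theta=-\frac arS_+,\quad
 \dot P=-\mu B_-,\quad \dot\psi=-\chi S_- ,
\end{equation}
and
\begin{equation}\label{eq:diss}
 -\dot\cL=(a^2+r^2)B_+^2+a^2S_+^2+\mu B_-^2+P\chi S_-^2\ge a^2(B_+^2+S_+^2)+\Lambda B_-^2 .
\end{equation}
We measure the size of the designated unit by $\zeta=2\log(a+r)$. From $a^2=D+r^2$ and $q=ar$,
\begin{equation}\label{eq:zeta}
 \dot\zeta=-2B_+,\qquad 4q\le e^\zeta\le D+4q,\qquad a^2\le e^\zeta\le4a^2,\qquad q\le a^2\le D+q .
\end{equation}
Put $v=a^2(|B_+|+|S_+|)$. Then $|\dot q|+q|\dot\theta|\le2v$, and differentiating $B_-$ and $S_-$ gives
\begin{equation}\label{eq:relax}
 \frac{\dd}{\dd t}|B_-|\le-\frac\mu2|B_-|+|S_-\dot\psi|+v,\qquad
 \dot S_-=-\bigl(\omega'(\psi)-q\omega'(\alpha)\bigr)\chi S_-+O(v).
\end{equation}

Since $\cL\le\cL(0)\le1/2$, Cauchy--Schwarz gives $|B_\pm|,|S_\pm|\le\sqrt{\cL}\le1$. We also have $\|f\|\le1+1/\sqrt2$, where $\|f\|^2=q^2/2+P^2/2+2qPg(\alpha)$. This expression is at least $q^2/2$ when $P\ge0$, and at least $3q^2/8$ when $g(\alpha)\le1/4$. Along the trajectory, therefore,
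\begin{equation}\label{eq:apriori}
 |P|\le q+3,\qquad\text{and}\qquad q<3\quad\text{whenever }P\ge0\text{ or }g(\alpha)\le1/4 .
\end{equation}

\subsection{Kernel inequalities}
For fixed $\psi\in(0,\pi)$ and $\alpha=\psi-\theta$, define
\[
 H=\tfrac14-g^2-\omega^2,\qquad
 J(\theta)=\tfrac12g(\psi)-g(\theta)g(\alpha)+\omega(\theta)\omega(\alpha),\qquad
 \varrho(y)=\frac{\omega(y)}{\omega(\psi+y)} .
\]
Expanding the definitions gives the identity
\begin{equation}\label{eq:identity}
 B_-=2g(\alpha)B_++2\omega(\alpha)S_++2PH(\alpha)-2J(\theta).
\end{equation}
The following lemma restates Lemma B.2 of \citet{wang2026} and facts from its proof.

\begin{lemma}\label{lem:kernel}
We have $H(0)=0$ and $H'(\alpha)=(\pi-\alpha)\sin^2\alpha/\pi^2$ on $[0,\pi]$. We have $J\ge0$ on $[\psi-\pi,\psi]$. On $(0,\pi-\psi)$, the function $\varrho$ is strictly increasing and $\varrho(y)H(\psi+y)>J(-y)$.
\end{lemma}
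\begin{proof}
The relation $g-\omega'=|\sin|/\pi$ gives $H'(\alpha)=2\omega(\alpha)\sin\alpha/\pi$ and
\[
 \pi J'(\theta)=\omega(\theta)\sin\alpha-\omega(\alpha)|\sin\theta| .
\]
This is nonpositive for $\theta<0$ and has the sign of $\psi-2\theta$ for $0<\theta<\psi$. Since $J(0)=J(\psi)=0$, we get $J\ge0$. Strict concavity of $\log\omega$ on $(0,\pi)$ gives $\varrho'>0$. Finally, $\varrho(y)H(\psi+y)-J(-y)$ vanishes at $y=0$, and its derivative is
\[
 \varrho'(y)H(\psi+y)+\frac{\psi\sin y\,\sin(\psi+y)}{2\pi^2}>0.\qedhere
\]
\end{proof}

\subsection{An invariant sector for the exact flow}
Let
\[
 \Omega=\{P\le1,\ 0\le\alpha\le\pi,\ \theta\ge-\pi/2\}.
\]
This set contains the initial state and allows $P$ to be negative. The second part of the next proof adapts the projection argument of \citet[Lemma B.3]{wang2026} to a moving redundant direction.

\begin{lemma}\label{lem:sector}
Suppose that the state is in $\Omega$ at time $t_0$, and that on $[t_0,t_1)$ the solution exists with $0<\psi<\pi$ and $\chi>-\psi/\pi$. Then the state stays in $\Omega$ on $[t_0,t_1)$. If also $t_1<\infty$ and $\psi$ stays in a compact subset of $(0,\pi)$, the solution extends beyond $t_1$.
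\end{lemma}
\begin{proof}
The vector field points strictly inward on every face. At $P=1$ we have $B_-\ge1/2-g(\psi)>0$. At $\theta=-\pi/2$ we have $\pi/2<\alpha\le\pi$, so $S_+\le\omega(\alpha)-\omega(\pi/2)<0$. At $\alpha=0$ we have $\dot\alpha=(a/r-\chi)\omega(\psi)>0$. At $\alpha=\pi$,
\[
 \dot\alpha=-\Bigl(\frac ar\psi+\chi(\pi-\psi)\Bigr)\frac{\sin\psi}{2\pi}<0 .
\]

The time integral of the squared parameter speed is at most $\cL(0)$, so the parameters converge as $t\uparrow t_1<\infty$. The redundant input norms are at least $\sqrt D$. Hence the only possible obstruction to continuation is $r\to0$. By \eqref{eq:reduced},
\[
 \frac{\dd}{\dd t}(r\sin\alpha)=a\Bigl(\frac{F}{2\pi}-\frac q2\sin\alpha\Bigr)+r\dot\psi\cos\alpha,
\]
where $F=(\pi-|\theta|)\sin\psi+(\sin|\theta|-P\sin\alpha)\sin\alpha$. Using $P\le1$ and $\sin\alpha\le\sin\psi+\sin|\theta|$,
\[
 F\ge(\pi-|\theta|-\sin\alpha)\sin\psi\ge\min\{1/2,\pi-\psi\}\sin\psi .
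\]
The last step uses $|\theta|\le\pi/2$ when $\theta\le0$, and $\sin\alpha\le\psi-\theta$ when $\theta\ge0$. If $r\to0$, then $a\to\sqrt D$ and $q\to0$. The nonnegative function $r\sin\alpha$ would then be strictly increasing near $t_1$ while tending to zero, which is impossible.
\end{proof}

\subsection{Gradient and growth bounds}
For $0<\eta<\pi/4$, consider the compact set
\[
 \cK_\eta=\{0\le q\le17,\ -20\le P\le1,\ 0\le\alpha\le\pi,\ \eta\le\psi\le\pi-\eta\}.
\]
The first bound extends the compactness argument of \citet[Theorem B.6]{wang2026} to $P<0$ and to the face $q=0$.

\begin{lemma}\label{lem:pl}
There is $c>0$, depending only on $\eta$, such that on $\cK_\eta$,
\[
 B_+^2+S_+^2+B_-^2\ge c\cL,\qquad \cL\ge c\bigl((q-1)^2+\theta^2+P^2\bigr).
\]
\end{lemma}
\begin{proof}
Suppose $B_+=S_+=B_-=0$. Then $P\omega(\alpha)=-\omega(\theta)$, and \eqref{eq:identity} gives $PH(\alpha)=J(\theta)$. If $\theta\ne0$, then $\omega(\theta)\ne0$, so $0<\alpha<\pi$ and $H(\alpha)>0$. For $\theta>0$ we get $P<0$ and hence $J(\theta)<0$. For $\theta=-y<0$ we get $P=\varrho(y)$ and hence $\varrho(y)H(\psi+y)=J(-y)$. Both contradict Lemma~\ref{lem:kernel}. Thus $\theta=0$, which forces $P=0$ and $q=1$. These are also the only zeros of $\cL$, because $R=0$ implies $B_\pm=S_+=0$.

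In the variables $(q,\theta,P)$, the loss has gradient $(B_+,qS_+,B_-)$. Its Hessian at $(1,0,0)$ is
\[
 \begin{pmatrix}1/2&0&g(\psi)\\0&1/2&\omega(\psi)\\g(\psi)&\omega(\psi)&1/2\end{pmatrix},
\]
whose least eigenvalue is $1/2-\sqrt{1/4-H(\psi)}\ge H(\eta)>0$. Strong convexity gives both inequalities in a neighborhood of $(1,0,0)$, uniformly in $\psi$. Compactness gives them on the rest of $\cK_\eta$.
\end{proof}

The second bound shows that a small designated unit grows at average rate $2\Gamma(\psi)$. It needs no control of the ratio $a/r$.

\begin{lemma}\label{lem:growth}
For every $\varepsilon>0$ there is $K$, depending only on $\eta$ and $\varepsilon$, with the following property. If $\Lambda\ge2$ and the state lies in $\cK_\eta$ on $[t_1,t_2]$, then
\[
 \Bigl|\zeta(t_2)-\zeta(t_1)-2\int_{t_1}^{t_2}\Gamma(\psi)\dd t\Bigr|+\int_{t_1}^{t_2}|B_-|\dd t
 \le K+\int_{t_1}^{t_2}\bigl(\varepsilon+Ka^2+K\Lambda^{-1}\bigr)\dd t .
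\]
\end{lemma}
\begin{proof}
The function $W=Pg(\alpha)-g(\theta)+2|B_-|$ is bounded on $\cK_\eta$. Its first two terms have total derivative $S_+\dot\theta+g(\alpha)\dot P-P\omega(\alpha)\dot\psi$. Using $a/r\ge1$, $g\le1/2$ and \eqref{eq:relax}, we get
\[
 \dot W\le-S_+^2-\frac\mu2|B_-|+C(a^2+\Lambda^{-1}).
\]
Since $\mu\ge2$,
\begin{equation}\label{eq:average}
 \int_{t_1}^{t_2}(S_+^2+|B_-|)\dd t\le C+C\int_{t_1}^{t_2}(a^2+\Lambda^{-1})\dd t .
\end{equation}
Now consider a point of $\cK_\eta$ with $q=B_-=S_+=0$. There $P=2g(\psi)>0$, so $S_+=0$ forces $\theta=-y$ with $0<y<\pi-\psi$ and $\varrho(y)=2g(\psi)$. The expression maximized in \eqref{eq:I} has derivative $\omega(\psi+y)(2g(\psi)-\varrho(y))$. Since $\varrho$ is increasing, this $y$ is the maximizer, and $B_+=-\Gamma(\psi)$. By compactness, there is $K'$ such that
\[
 2|B_++\Gamma(\psi)|\le\varepsilon+K'(S_+^2+|B_-|+q)\qquad\text{on }\cK_\eta .
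\]
Integrate this inequality, and use $\dot\zeta=-2B_+$, $q\le a^2$ and \eqref{eq:average}.
\end{proof}

\section{Selection at every angle}\label{app:capture}
We state the selection criterion from an arbitrary starting time, since it is used again near the threshold. Constants in this appendix depend only on $\eta$.

\begin{proposition}\label{prop:capture}
There are $A_0,C,c>0$ with the following property. Suppose that at time $t_0$ the state is in $\Omega$, with $P\ge0$ and $2\eta\le\psi\le\pi-2\eta$. Put $\ell=\log_+(1/a(t_0)^2)$, and assume $\Lambda\ge A_0(1+\ell)$. Then the solution is global, unit $k$ is selected, and
\begin{gather}
 \dot\cL\le-cD\cL\quad(t\ge t_0),\qquad \dot\cL\le-c(1+D)\cL\quad(t\ge t_0+C\ell),\label{eq:rates}\\
 \int_{t_0}^\infty|\dot\psi|\dd t\le\frac C\Lambda\Bigl(\ell+\frac1{1+D}\Bigr).\label{eq:rotation}
\end{gather}
\end{proposition}
\begin{proof}
Stop the flow when $q=17$ or $|\psi-\psi(t_0)|=\eta$. Before the stop, \eqref{eq:apriori} gives $|\chi|\le20/\Lambda<\eta/\pi$ for large $A_0$. By Lemma~\ref{lem:sector}, the solution exists and lies in $\cK_\eta$ up to the stop. All integrals below are over this interval.

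Since $\Lambda\ge\max\{D,1\}$, we have $a^2\le D+17\le18\Lambda$. Thus \eqref{eq:diss} and Lemma~\ref{lem:pl} give
\begin{equation}\label{eq:a2}
 \dot\cL\le-ca^2\cL .
\end{equation}

\emph{Growth.} Let $\Gamma_0>0$ be the minimum of $\Gamma$ on $[\eta,\pi-\eta]$, and apply Lemma~\ref{lem:growth} with $\varepsilon=\Gamma_0/2$. Choose $a_\star>0$ and $A_0$ so that $K(a_\star^2+\Lambda^{-1})\le\Gamma_0/2$. On any interval $[t_1,t]$ where $a\le a_\star$, we obtain $\zeta(t)-\zeta(t_1)\ge\Gamma_0(t-t_1)-K$. If $a(t)<a_\star$, take the longest such interval ending at $t$. Then either $t_1=t_0$ or $a(t_1)=a_\star$. By \eqref{eq:zeta}, in all cases,
\[
 a(t)^2\ge\tfrac14e^{-K}\min\bigl\{a_\star^2,\ a(t_0)^2e^{\Gamma_0(t-t_0)}\bigr\}.
\]
Hence $a^2\ge c$ for $t\ge t_0+\ell/\Gamma_0$. Together with $a^2\ge D$ and \eqref{eq:a2}, this proves \eqref{eq:rates} up to the stop.

\emph{Rotation.} Since $|\dot\psi|\le20\sqrt\cL/\Lambda$, the bound \eqref{eq:rotation} up to the stop follows from \eqref{eq:rates}. For large $A_0$ it is at most $\eta/2$, so the angular stop is never reached. Equation \eqref{eq:a2} also gives $\int v\le2\int a^2\sqrt\cL\le C$. Integrating \eqref{eq:relax} then gives $\int\mu|B_-|\le C$. Consequently, for large $A_0$,
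\begin{equation}\label{eq:small}
 \int(|B_-|+|\dot\psi|)\dd t\le C/A_0\le1/40 .
\end{equation}

\emph{Coefficient bound.} Define
\[
 \tilde r=2rg(\alpha),\qquad \tilde a=\sqrt{D+\tilde r^2},\qquad \Psi=\tilde a\tilde r .
\]
Since $2g\le1$, we have $4g(\alpha)^2q\le\Psi\le q$. Whenever $P\le0$, identity \eqref{eq:identity} and Lemma~\ref{lem:kernel} give
\[
 \dot{\tilde r}=-a\bigl(2g(\alpha)B_++2\omega(\alpha)S_+\bigr)-2r\omega(\alpha)\dot\psi\le-aB_-+r|\dot\psi| .
\]
The derivative $\dd\Psi/\dd\tilde r=\tilde a+\tilde r^2/\tilde a$ increases with $\tilde r$, so it lies between $\sqrt D$ and $a+r^2/a\le2a$. Hence $a\dd\Psi/\dd\tilde r\in[D,D+2q]$. Also $\mu/M\in[D,D+2|P|]$. The terms of order $D$ therefore cancel in the following derivative:
\[
 \frac{\dd}{\dd t}\Bigl(\Psi-\frac PM\Bigr)\le\Bigl(\frac\mu M-a\frac{\dd\Psi}{\dd\tilde r}\Bigr)B_-+2q|\dot\psi|\le40(|B_-|+|\dot\psi|)\qquad(P\le0).
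\]
If $P(t)<0$, integrate from the last earlier time at which $P=0$. At that time $\Psi\le q<3$, so \eqref{eq:small} gives $\Psi(t)\le4$. When $g(\alpha)\ge1/4$, this implies $q(t)\le16$. In all other cases, \eqref{eq:apriori} gives $q(t)<3$.

The stop is therefore never reached. The loss tends to zero, and Lemma~\ref{lem:pl} gives $(q,\theta,P)\to(1,0,0)$. Each redundant coefficient equals $P/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $t_0=0$. Since $a(0)^2\ge\max\{D,1/m\}$, we have $\ell\le\min\{\log m,\log_+(1/D)\}$. For large $A$,
\[
 \Lambda\ge mD/2\ge(A/2)\log m\ge A_0(1+\ell)\qquad(m\ge2),
\]
so Proposition~\ref{prop:capture} applies. Finally, $\ell+1/(1+D)\le2\log(1+1/D)$.
\end{proof}

\section{The sharp threshold}\label{app:sharp}
Assume the hypotheses of Theorem~\ref{thm:sharp}, so that $\Lambda=(\lambda+o(1))\log m$. Fix a small $\eta<\min\{\phi,\pi-\phi,\pi/4\}$. We let $m\to\infty$ with $\eta$ fixed. Constants may depend on $\phi$, and depend on $\eta$ only when a subscript says so. Put $b=(\log m)^{-2}$ and
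\[
 t_b=\inf\{t:q(t)=b\},\qquad t_\eta=\inf\{t:\psi(t)=\eta\}.
\]
By \eqref{eq:zeta}, $\zeta(0)=-\log m+o(\log m)$, and $a^2\le2b$ before $t_b$. If $t_b$ is finite, then $\zeta(t_b)=o(\log m)$.

\subsection{Growth during the redundant rotation}
\begin{lemma}\label{lem:race}
For large $m$, the solution exists up to $t_b$ and stays in $\Omega$, with
\[
 g(\phi)\le P\le1,\qquad 0<\psi\le\phi,\qquad \chi\ge g(\phi)/(1+\Lambda).
\]
Between $t_\eta$ and $t_b$ we have $\psi\le\eta$. The time $\min\{t_b,t_\eta\}$ is finite, and uniformly up to it,
\begin{equation}\label{eq:race}
 \frac{\zeta(t)}{\log m}=-1+\lambda\bigl(\cI(\phi)-\cI(\psi(t))\bigr)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Initially $P\ge1/2>g(\phi)$. Consider a state in $\Omega$ with $q\le b$, $P\ge g(\phi)$ and $0<\psi\le\phi$. There $\chi\ge P/(\Lambda+P)\ge g(\phi)/(1+\Lambda)$. If $P=g(\phi)$, then $B_-\le(b-g(\phi))/2<0$, so $\dot P>0$. If $\eta\le\psi\le\phi$, then $S_-\ge\omega(\psi)-b/2\ge c_\eta$, so $\dot\psi\le-c_\eta/(1+\Lambda)$. Also $\dot\psi\ge-\omega(\psi)\ge-\psi/2$, so $\psi$ cannot approach zero in finite time. With Lemma~\ref{lem:sector}, these facts prove existence, the stated inequalities, and
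\[
 \min\{t_b,t_\eta\}\le C_\eta(1+\Lambda).
\]

If $\lambda=0$, then \eqref{eq:race} follows from $|\dot\zeta|\le2$. Let $\lambda>0$. Since $\varepsilon$ is arbitrary in Lemma~\ref{lem:growth}, we have, uniformly up to $\min\{t_b,t_\eta\}$,
\[
 \zeta(t)-\zeta(0)=2\int_0^t\Gamma(\psi)+o(\log m),\qquad \int_0^t|B_-|=o(\log m).
\]
Moreover, $\Lambda\chi=P+O(\Lambda^{-2})$, $P=2g(\psi)+O(|B_-|+b)$ and $S_-=\omega(\psi)+O(b)$. Therefore
\[
 -\Lambda\frac{\dd}{\dd t}\cI(\psi)=\frac{\Gamma(\psi)}{g(\psi)\omega(\psi)}\,\Lambda\chi S_-
 =2\Gamma(\psi)+O_\eta(|B_-|+b+\Lambda^{-2}).
\]
Integrating and comparing the two displays proves \eqref{eq:race}.
\end{proof}

\subsection{Limited growth near the shared solution}
Once the redundant direction is close to the teacher, the remaining growth has to be bounded over a possibly infinite interval. Put $N=|B_-|+|S_-|$.

\begin{lemma}\label{lem:trap}
Let $\eta$ be sufficiently small, let $m$ be large, and suppose $t_\eta<t_b$. Then on $[t_\eta,t_b)$,
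\begin{equation}\label{eq:local}
 \psi+|P+q-1|\le C(N+q\alpha),\qquad q\alpha^2\le C(N+|S_+|),
\end{equation}
and
\begin{equation}\label{eq:trap}
 \int_{t_\eta}^{t_b}\bigl(N+q\alpha^2+|\dot\zeta|\bigr)\dd t\le C(1+\eta\Lambda).
\end{equation}
The constant $C$ does not depend on $\eta$ or $m$.
\end{lemma}
\begin{proof}
On this interval $0<\psi\le\eta$ and $0\le\alpha\le\eta+\pi/2\le3\pi/4$. By Lemma~\ref{lem:kernel}, $c\alpha^2\le H'(\alpha)\le C\alpha^2$ and $0\le H(\alpha)\le C\alpha^2$.

The equation $\omega(\psi)=S_-+q\omega(\alpha)$ gives $\psi\le C(N+q\alpha)$. Hence $\psi^2\le CE$, where $E=N+q^2\alpha^2$. Since $2\omega(\psi)=\psi+O(\psi^2)$ and $2g(\psi)=1+O(\psi^2)$, the definitions of $S_-$ and $B_-$ give
\[
 \psi=2q\omega(\alpha)+O(E),\qquad P=1-2qg(\alpha)+O(E).
\]
Taylor expansion at $\alpha$ gives
\[
 g(\theta)=g(\alpha)+\psi\omega(\alpha)+O(\psi^2),\qquad
 \omega(\theta)=-\omega(\alpha)+\psi\omega'(\alpha)+O(\psi^2).
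\]
Substituting into $B_+$ and $S_+$, and using $H'=2\omega(g-\omega')$, we obtain
\begin{equation}\label{eq:expand}
 B_+=2qH(\alpha)+O(E),\qquad S_+=-qH'(\alpha)+O(E).
\end{equation}
As $q\le b\to0$, these estimates prove \eqref{eq:local}. They also give
\[
 |\dot\zeta|\le C(N+q\alpha^2),\qquad v\le Cb(N+q\alpha^2).
\]

Let $\mathsf N$ and $\mathsf A$ be the integrals of $N$ and $q\alpha^2$ over $[t_\eta,t]$, for a finite $t<t_b$. The weighted angle $r\alpha/a$ lies in $[0,\pi]$. By \eqref{eq:reduced}, \eqref{eq:expand}, $D\le a^2$ and $H\ge0$,
\[
 \frac{\dd}{\dd t}\frac{r\alpha}{a}=S_+-\frac ra\chi S_--\frac{D}{a^2}\alpha B_+\le-cq\alpha^2+CN .
\]
Hence $\mathsf A\le C(1+\mathsf N)$.

For small $\eta$ and large $m$ we have $\omega'(\psi)-q\omega'(\alpha)\ge1/4$ and $|S_-(t_\eta)|\le\eta$. The second relation in \eqref{eq:relax} gives
\[
 \int\chi|S_-|\le C\bigl(\eta+b(\mathsf N+\mathsf A)\bigr).
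\]
In the first relation, $\mu\ge2g(\phi)$ and $|S_-\dot\psi|\le\chi|S_-|$. Thus $\int|B_-|\le C(1+b(\mathsf N+\mathsf A))$. Using $\chi\ge g(\phi)/(1+\Lambda)$ and adding the three estimates,
\[
 \mathsf N+\mathsf A\le C(1+\eta\Lambda)+Cb(1+\Lambda)(\mathsf N+\mathsf A).
\]
Since $b(1+\Lambda)\to0$, the last term can be absorbed. Letting $t\uparrow t_b$ proves \eqref{eq:trap}.
\end{proof}

\subsection{The two limiting representations}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Choose $\eta$ so that $\lambda(\cI(\phi)-\cI(\eta))>1$. If $t_\eta\le t_b$, then \eqref{eq:race} gives $\zeta(t_\eta)>0$ for large $m$. This contradicts $e^\zeta\le8b$. Hence $t_b<t_\eta$, and \eqref{eq:race} gives
\[
 \cI(\psi(t_b))=\cI(\phi)-1/\lambda+o(1).
\]
Apply Proposition~\ref{prop:capture} at $t_0=t_b$, with $\eta/2$ in place of $\eta$. Its hypothesis holds because $a(t_b)^2\ge b$, so $\ell\le2\log\log m=o(\Lambda)$. Unit $k$ is selected, and by \eqref{eq:rotation} the remaining variation of $\psi$ is $o(1)$.

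(ii) By \eqref{eq:race}, $\zeta\le(-1+\lambda\cI(\phi)+o(1))\log m$ up to $\min\{t_b,t_\eta\}$. Hence $t_\eta<t_b$ for large $m$. Lemma~\ref{lem:trap} then gives, uniformly on $[t_\eta,t_b)$,
\[
 \Bigl|\frac{\zeta(t)}{\log m}+1-\lambda\cI(\phi)\Bigr|\le\lambda\cI(\eta)+C\lambda\eta+o(1).
\]
For small $\eta$ this is incompatible with $\zeta(t_b)=o(\log m)$, so $t_b=\infty$. By \eqref{eq:trap}, $\zeta$ converges, and so does $q=(e^\zeta-D^2e^{-\zeta})/4$. Since $\eta$ can be arbitrarily small, both $\sup_te^\zeta$ and $\lim_te^\zeta$ equal $m^{-1+\lambda\cI(\phi)+o(1)}$. If $\lambda>0$, then $D$ is negligible in comparison, and \eqref{eq:zeta} gives the same formula for $\sup_tq$ and $q_\infty$. If $\lambda=0$, the formula for $\sup_tq$ follows from $4q\le e^\zeta$ and $q(0)=1/m$.

Now fix a large $m$. By \eqref{eq:trap}, $N+q\alpha^2\to0$ along some sequence of times. Since $\|R\|\le q\alpha+|P+q-1|+\psi$, the first bound in \eqref{eq:local} shows that $\cL\to0$ along this sequence. By monotonicity, $\cL(t)\to0$. Hence $N\to0$ and $S_+\to0$, and \eqref{eq:local} gives $q\alpha^2\to0$, $\psi\to0$ and $P\to1-q_\infty$. When $q_\infty>0$, it follows that $\alpha\to0$ and $\theta\to0$.
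\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Suppose there were counterexamples $(m,D_m)$ with $m\to\infty$. By Theorem~\ref{thm:all}, the ratios $mD_m/\log m$ are bounded. Along a subsequence, the counterexamples lie on one side of the threshold, and the ratios converge to some $\lambda$ with $|\lambda\cI(\phi)-1|\ge\varepsilon$. This contradicts Theorem~\ref{thm:sharp}.
\end{proof}

\section{Selection from independent directions}\label{app:random}
We prove Theorem~\ref{thm:random}. The redundant units together fit the mean of the teacher while their coefficient vector stays small. Meanwhile the designated unit reaches a neighborhood of $u$, where a gradient lower bound applies. Constants depend only on $D_\star$ unless a subscript says otherwise.

Sums over $j$ exclude $k$. Write $a,w,q,s$ for the variables of unit $k$, and put
\[
 z=qs,\qquad\theta=\angle(s,u),\qquad\xi=\sqrt D\,w,\qquad\beta=a/\sqrt D\ge1,
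\]
so that $z=\beta\xi$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to $u$. Let $S$ be the matrix with columns $s_j$, and set
\[
 p=(q_j)_j,\qquad \mathbf B=(B(s_j))_j,\qquad f_{\rm red}=\sum_jq_j\sigma_{s_j},\qquad
 e=q+\sum_jq_j-1=\sqrt{2\pi}\,\E R .
\]
Primes now denote derivatives in $\tau=Dt$. Since $a^2\ge D$ and $r_j^2\ge D$, the flow satisfies
\begin{equation}\label{eq:fast}
 \xi'=-\beta\cT(s),\qquad \|S'\|_F\le D^{-2}\|p\|\|R\|,\qquad
 -\cL'\ge Q:=\|\cT(s)\|^2+\|\mathbf B\|^2 .
\end{equation}
Take $\varepsilon\le1/16$. As long as $\|S-S(0)\|_F\le1/16$, the singular values of $S$ lie in $[1/2,2]$, and
\[
 \|S^\top u\|\le\varepsilon+\|S-S(0)\|_F\le1/8 .
\]
Write $\sd$ for standard deviation. The Gaussian Poincar\'e inequality, $\sd(h)^2\le\E\|\nabla h\|^2$, then gives
\begin{equation}\label{eq:poincare}
 \sd\Bigl(\sum_jy_j\sigma_{s_j}\Bigr)\le2\|y\|\qquad(y\in\R^{m-1}).
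\end{equation}

\subsection{Entry into a neighborhood of the teacher}
\begin{lemma}\label{lem:entry}
For every $\rho>0$ there are $T,\varepsilon>0$, depending only on $\rho$ and $D_\star$, with the following property. If $m\ge1/\varepsilon$, $\|G-I\|\le\varepsilon$ and $D\ge D_\star$, then the solution exists up to a time $\tau_1\le T$ at which
\[
 \|z-u\|+\|p\|+\|R\|+\|S-S(0)\|_F\le\rho .
\]
On $[0,\tau_1]$ we have $q+\|p\|+\cL\le C$.
\end{lemma}
\begin{proof}
Define
\[
 Y=\|\xi_\perp\|^2+D\sum_ja_j^2+\|S-S(0)\|_F^2 .
\]
Then $Y(0)\le\sum_iq_i(0)^2\le\varepsilon$. Fix $T$, take $\varepsilon$ small, and work on the part of $[0,T]$ before $Y$ reaches $1/256$ or $w$ reaches zero. Since $q_j^2=a_j^2(D+a_j^2)$, we have $\|p\|^2\le CY$.

\emph{The mean residual.} Put $\varsigma=\sd(\sigma_u)$, so that $\varsigma^2=1/2-1/(2\pi)$. Initially $e=0$, and \eqref{eq:poincare} gives $\|R\|\le\varsigma+3\sqrt\varepsilon$. Loss monotonicity and the triangle inequality for $\sd$ yield
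\[
 \frac{e^2}{2\pi}+\bigl[\,|1-q|\varsigma-2\|p\|\,\bigr]_+^2\le\|R\|^2\le(\varsigma+3\sqrt\varepsilon)^2 .
\]
Together with $\beta^2\le1+q/D$, this gives
\begin{equation}\label{eq:e1}
 q+|e|+\beta\le C,\qquad e^2\le C(q+\|p\|+\sqrt\varepsilon).
\end{equation}
Next, $B(s_j)=e/(2\pi)+\Cov(R,\sigma_{s_j})$. Averaging over $j$ and using \eqref{eq:poincare},
\begin{equation}\label{eq:e2}
 |e|\le C(m-1)^{-1/2}(\|\mathbf B\|+1)\le C\sqrt\varepsilon\,(1+Q).
\end{equation}

\emph{The designated gradient.} Let $\gamma_j=\angle(s,s_j)$. By \eqref{eq:gauss},
\[
 2\pi\cT(s)=\Bigl(\pi q+\sum_jq_j\sin\gamma_j-\sin\theta\Bigr)s-(\pi-\theta)u+\sum_jq_j(\pi-\gamma_j)s_j .
\]
The last sum has norm at most $2\pi\|p\|$. Since $0\le1-\sin\gamma_j\le|s^\top s_j|$, we also have $\sum_jq_j\sin\gamma_j=1-q+e+O(\|p\|)$. Hence
\begin{equation}\label{eq:V}
 2\pi\cT(s)=V+O(|e|+\|p\|),\qquad V=\bigl((\pi-1)q+1-\sin\theta\bigr)s-(\pi-\theta)u .
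\end{equation}

\emph{The bound on $Y$.} The coefficient of $s$ in $V$ is nonnegative, so $\xi_\perp^\top V\ge0$. Thus $(\|\xi_\perp\|^2)'\le C(Y+|e|)$. As a function of the cosine of the angle, the kernel has slope in $[0,1/2]$. Therefore $|\Cov(\sigma_y,\sigma_{y'})|\le|y^\top y'|/2$ for all vectors $y,y'$. Splitting $\langle R,f_{\rm red}\rangle$ into a product of means and a covariance, and discarding the variance of $f_{\rm red}$, we get
\[
 \Bigl(D\sum_ja_j^2\Bigr)'=-2\langle R,f_{\rm red}\rangle
 \le C|e|+\|p\|\bigl(\|S^\top z\|+\|S^\top u\|\bigr)\le C(Y+|e|+\varepsilon).
\]
Here we used $\|S^\top z\|\le2\beta\|\xi_\perp\|+q\|S^\top u\|$. With \eqref{eq:fast}, it follows that $Y'\le C(Y+|e|+\varepsilon)$. Since $\int Q\le\cL(0)\le C$, Gronwall's inequality and \eqref{eq:e2} give
\begin{equation}\label{eq:Y}
 Y\le C_T\sqrt\varepsilon .
\end{equation}
For small $\varepsilon$, $Y$ therefore stays below $1/256$.

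\emph{The input vector does not vanish.} At $q=0$ we have $-u^\top V=\pi-\theta-(1-\sin\theta)\cos\theta$, which is positive on $[0,\pi]$. By \eqref{eq:e1}, \eqref{eq:V} and \eqref{eq:Y}, there are $q_0,c>0$ such that, for small $\varepsilon$,
\[
 (u^\top\xi)'\ge c\qquad\text{whenever }q\le q_0 .
\]
Initially $q\le\varepsilon$ and $u^\top\xi\ge-\varepsilon\|\xi\|$, and throughout $\|\xi'\|\le C$. Hence $u^\top\xi$ becomes positive before $\|\xi\|$ has changed by half its initial value. Afterwards, $q\le C(|u^\top\xi|+\sqrt Y)$ shows that $u^\top\xi$ increases whenever it is positive and below a fixed constant. It therefore stays bounded away from zero, and the solution exists on $[0,T]$.

\emph{Entry.} There is $\tau_1\in[0,T]$ with $Q\le C/T$. At this time, for $T\ge1$, \eqref{eq:e2}--\eqref{eq:Y} give
\[
 |e|\le C\sqrt\varepsilon,\qquad \|V\|\le CT^{-1/2}+C_T\varepsilon^{1/4}.
\]
The norm $\|V\|$ is a continuous function of $(q,\theta)\in[0,C]\times[0,\pi]$. It is nonzero for $0<\theta<\pi$, because $s$ and $u$ are then linearly independent. It is at least one at $\theta=\pi$, and it equals $(\pi-1)|q-1|$ at $\theta=0$. So it vanishes only at $z=u$. Finally, $\|R\|\le|e|+\|z-u\|+2\|p\|$. Choosing first $T$ large and then $\varepsilon$ small proves the lemma.
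\end{proof}

\subsection{Local convergence}
\begin{lemma}\label{lem:localpl}
There are absolute constants $\rho_0\in(0,1/2)$ and $C,c>0$ with the following property. If $X:=\|z-u\|+\|p\|\le\rho_0$ and $\|S-S(0)\|_F\le1/16$, then $X\le C\|R\|$ and $Q\ge c\cL$.
\end{lemma}
\begin{proof}
Put $\Delta=z-u$ and
\[
 h_1=\sigma_z-\1_{\{u^\top x>0\}}z^\top x,\qquad h_2=\sigma_u-\1_{\{z^\top x>0\}}u^\top x .
\]
Both functions vanish unless $u^\top x$ and $z^\top x$ have different signs, an event of probability $\theta/\pi$. On this event they are at most $C\theta$ times the length of the projection of $x$ onto the plane of $u$ and $z$. That length is independent of the event. Since $\theta\le C\|\Delta\|$, we get $\|h_1\|+\|h_2\|\le C\|\Delta\|^{3/2}$.

Now write $R=\1_{\{u^\top x>0\}}\Delta^\top x+h_1+f_{\rm red}$, and let $x_\perp$ be the component of $x$ orthogonal to $u$. The expected conditional variance of the first term given $x_\perp$ is
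\[
 \varsigma^2(u^\top\Delta)^2+\|\Delta_\perp\|^2/4\ge\|\Delta\|^2/4 .
\]
So this term has distance at least $\|\Delta\|/2$ from every function of $x_\perp$. Also $|f_{\rm red}(x)-f_{\rm red}(x_\perp)|\le|u^\top x|\,\|p\|\,\|S^\top u\|$. Therefore
\[
 \|R\|\ge\tfrac12\|\Delta\|-C\|\Delta\|^{3/2}-\tfrac18\|p\| .
\]
The odd part of $R$ is $(\Delta+Sp)^\top x/2$, so $\|p\|\le2\|Sp\|\le4\|R\|+2\|\Delta\|$. For small $\rho_0$, these two inequalities give $X\le C\|R\|$. After reducing $\rho_0$ once more,
\[
 X\sqrt Q\ge\Delta^\top\cT(s)+p^\top\mathbf B=\langle R,R+h_2\rangle\ge\|R\|^2-C\|R\|X^{3/2}\ge\tfrac12\|R\|^2 .
\]
This gives $Q\ge c\cL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply Lemma~\ref{lem:entry} with a small $\rho$. After time $\tau_1$, and while the hypotheses of Lemma~\ref{lem:localpl} hold, \eqref{eq:fast} gives
\[
 X^2\le C\cL\le C\rho^2e^{-c(\tau-\tau_1)},\qquad
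 \int_{\tau_1}^\tau\|S'\|_F\le C\int_{\tau_1}^\tau\cL\le C\rho^2 .
\]
For $\rho$ small in terms of $D_\star$, these bounds keep both hypotheses strict, and they keep $z$ away from zero. They therefore hold for all later times. Together with the bounds on $[0,\tau_1]$ and $\tau_1\le T$, this proves the decay estimate.

For random directions, rotational invariance shows that $G$ has the law of the Gram matrix of the normalized columns of a $d\times(m+1)$ standard Gaussian matrix. With probability at least $1-2e^{-y^2/2}$, every singular value of this matrix lies within $\sqrt{m+1}+y$ of $\sqrt d$ \citep[Theorem II.13]{davidson2001}. Take $y=\varepsilon\sqrt d/20$ and $d\ge400(m+1)/\varepsilon^2$. Then all singular values, and hence all column norms, lie in $[(1-\varepsilon/10)\sqrt d,\,(1+\varepsilon/10)\sqrt d]$. After normalization, $\|G-I\|\le\varepsilon$.
\end{proof}

\end{document}
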